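# Diverging Moments and Wavelet Decay: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gonçalves and Riedi compare three exponents of a real random variable: the critical order $\lambda^+$ of its moments, the Hölder exponent $\mathcal H$ at zero of the real part of its characteristic function, and the decay rate $\rho^+$ of the wavelet coefficients of that function at zero. For an admissible wavelet of regularity $N>\rho^+$ whose Fourier transform is real and of one sign, their main theorem states that $\lambda^+\ge\rho^+=\mathcal H$. This note proves $\lambda^+=\rho^+=\mathcal H$ under the same hypotheses. The proof uses only the Taylor expansion of the cosine, a change of variable and the Fubini–Tonelli theorem.

**Key-words:** critical order of moments, characteristic functions, Hölder exponent, semi-definite wavelets.

## 1 Introduction

Sample moments are always finite, so they give no direct warning when the moments of the underlying law diverge. Gonçalves and Riedi [2] proposed to locate the critical order

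$$\lambda^+\triangleq\sup\{r>0:\ \mathbb E|X|^r<\infty\}$$

through the decay rate $\rho^+$ of the wavelet coefficients of $\operatorname{Re}\phi$, where $\phi$ is the characteristic function of $X$. The method rests on their Theorem 16, quoted in the abstract.

Their proof goes from wavelet decay to regularity, and from regularity to moments. Both passages take work. The first locates the maxima of the wavelet transform and invokes the converse part of Jaffard's pointwise regularity theorem [5]. The second must show that a polynomial approximating $\operatorname{Re}\phi$ is a true Taylor polynomial, so that a moment criterion in the style of Kawata [6] applies.

Both passages can be avoided by going round the three properties in the opposite direction:

- a finite moment gives regularity, by averaging the Taylor bound for the cosine;
- regularity of order less than $N$ gives wavelet decay, by averaging once more, against the wavelet;
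- wavelet decay gives all moments of lower order, by integrating over the scales, provided the Fourier transform of the wavelet has one sign.

Each step is a one-line computation of a classical kind. The contribution of this note is to observe that together they prove the whole theorem, with equality.

Section 2 reviews earlier work and fixes the definitions. The proof occupies Sections 3.1 and 3.2. The rest of the note treats negative orders and two points about the formulation.

## 2 Background

Throughout, $X$ is an arbitrary real random variable. Exponents may be infinite, and the supremum or infimum of an empty set of exponents is $0$.

### 2.1 Characteristic Function and Moments

Write

$$g(u)\triangleq\operatorname{Re}\phi(u)=\mathbb E\cos(uX).$$

Formulas for $\mathbb E|X|^q$ as an integral of a Taylor remainder of $g$ against $u^{-q-1}du$ go back to Hsu [4]; see also Kawata [6, Thm. 11.4.4] and [2, Thm. 13]. Lin and Hu [7] derive them from Tonelli's theorem. Wolfe [10] and Cho [1] use finite differences in place of Taylor remainders. Pinelis [8, Prop. 2.1] traces such formulas to one homogeneity identity for a general kernel. Lemma 3 below is this known computation, with the Fourier transform of the wavelet as the kernel.

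The report [2] has a journal version [3]. A later paper [9] isolates the Tauberian step from polynomial approximation of $\phi$ to the existence of an even moment, and presents it as the basis of the estimator. The proof below does without that step. I have not consulted the full texts of [3] and [9], and my account of [9] relies on its abstract. I claim no priority for the equality of the exponents.

### 2.2 Wavelets and Local Regularity

**Definition 1** *Let $r>0$. A bounded function $f$ on $\mathbb R$ belongs to $\mathcal C^r(0)$ if there are a polynomial $P$ of degree at most $\lfloor r\rfloor$ and a constant $C$ such that, for $u$ near $0$,*

$$|f(u)-P(u)|\le C|u|^r. \tag{1}$$

After enlarging $C$, the bound (1) holds for **all** real $u$, because outside a neighbourhood of $0$ both $|f|$ and $|P|$ are bounded by multiples of $|u|^r$. Discarding the terms of $P$ of degree greater than $r'$ shows that $f\in\mathcal C^{r'}(0)$ for $0<r'<r$. Set

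$$\mathcal H\triangleq\sup\{r>0:\ g\in\mathcal C^r(0)\}.$$

Fix an integer $N\ge1$ and a real wavelet $\psi$, with Fourier transform $\Psi(x)=\int\psi(t)e^{-itx}dt$, such that

- **(W1)** $\int|t|^r|\psi(t)|\,dt<\infty$ for $0\le r<N$;
- **(W2)** $\int t^k\psi(t)\,dt=0$ for $k=0,\dots,N-1$;
- **(W3)** $\Psi$ is real, does not change sign, and is not identically zero.

These conditions cover the wavelets of [2, Thm. 16]. Admissibility of regularity $N$ in [2, §2.3] includes (W2), the bound $|\psi(t)|\le C(1+|t|)^{-N-1}$, which gives (W1), and a normalization that excludes $\Psi\equiv0$. The rest of (W3) is the semi-definiteness hypothesis of that theorem. The bounds imposed in [2] on the derivatives of $\psi$ will not be needed.

Replacing $\psi$ by $-\psi$ if necessary, assume $\Psi\ge0$. The wavelet coefficient of $g$ at position $0$ and scale $s>0$ is

$$W(s)\triangleq\int g(u)\,\frac1s\,\psi\Big(\frac us\Big)du=\int g(st)\,\psi(t)\,dt,$$

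and its decay rate is, as in [2, (17)],

$$\rho^+\triangleq\sup\{r>0:\ W(s)=O(s^r)\text{ as }s\to0^+\}. \tag{2}$$

## 3 Identifying the Characteristic Exponent

### 3.1 Semi-definite wavelets and moments

The first two implications come from integrating (1).

**Lemma 2** *Assume (W1) and (W2), and let $r>0$.*

*(a) If $\mathbb E|X|^r<\infty$, then $g\in\mathcal C^r(0)$.*

*(b) If $g\in\mathcal C^r(0)$ and $r<N$, then $W(s)=O(s^r)$.*

**Proof**

(a) The cosine satisfies (1), on all of $\mathbb R$, with its Taylor polynomial $T$ of order $\lfloor r\rfloor$. The moments of $X$ up to order $r$ are finite, so $\mathbb E\,T(uX)$ is a polynomial in $u$ of degree at most $\lfloor r\rfloor$, and

$$|g(u)-\mathbb E\,T(uX)|\le\mathbb E\,|\cos(uX)-T(uX)|\le C|u|^r\,\mathbb E|X|^r .$$

(b) Let $P$ be a polynomial for $g$ as in (1). Its degree is less than $N$, so (W2) gives

$$|W(s)|=\Big|\int\big(g(st)-P(st)\big)\psi(t)\,dt\Big|\le Cs^r\int|t|^r|\psi(t)|\,dt .$$

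The last integral is finite by (W1). ◇

The third implication uses the sign of $\Psi$.

**Lemma 3** *Assume (W1)–(W3). If $W(s)=O(s^r)$ as $s\to0^+$, then $\mathbb E|X|^q<\infty$ for $0<q<r$.*

**Proof**

Since $\psi$ and $\Psi$ are real, $\Psi(x)=\int\psi(t)\cos(tx)\,dt$. This function is even, bounded and continuous, and $\Psi(0)=0$ by (W2). Fubini's theorem gives the identity [2, (23)] at position zero:

$$W(s)=\mathbb E\int\cos(stX)\,\psi(t)\,dt=\mathbb E\,\Psi(s|X|). \tag{3}$$

As $\Psi\ge0$, Tonelli's theorem and the substitution $x=s|X|$ on $\{X\neq0\}$ yield

$$\int_0^\infty W(s)\,\frac{ds}{s^{q+1}}=\mathbb E|X|^q\cdot\int_0^\infty\Psi(x)\,\frac{dx}{x^{q+1}}, \tag{4}$$

with the convention $0\cdot\infty=0$. The left side converges at $0$ because $q<r$, and at infinity because $W$ is bounded and $q>0$. The integral on the right lies in $(0,\infty]$ by (W3). Hence $\mathbb E|X|^q<\infty$. ◇

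### 3.2 The Theorem for All Positive Orders

**Theorem 4** *For every real random variable $X$ and every wavelet satisfying (W1)–(W3),*

$$\min(\mathcal H,N)\ \le\ \rho^+\ \le\ \lambda^+\ \le\ \mathcal H. \tag{5}$$

*If any one of $\rho^+$, $\lambda^+$, $\mathcal H$ is less than $N$, then $\lambda^+=\rho^+=\mathcal H$.*

**Proof**

From left to right, the inequalities follow from Lemma 2(b), Lemma 3 and Lemma 2(a) by taking suprema. If one of the three exponents is less than $N$, then (5) gives $\min(\mathcal H,N)<N$. The chain then begins and ends with $\mathcal H$. ◇

The case $\rho^+<N$ contains Theorem 16 of [2], whose proof is therefore complete. Theorem 11 of [2], on orders below $2$, is also a special case. The bracket $\mathcal H\le\lambda^+\le\lfloor\mathcal H\rfloor+1$ of [2, Cor. 17] closes as well.

**Corollary 5** *For every real random variable, $\lambda^+=\mathcal H$.*

**Proof**

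For even $N\ge2$, the function $\Psi(x)=x^Ne^{-x^2}$ is the Fourier transform of a real multiple of the $N$-th derivative of a Gaussian, which satisfies (W1)–(W3). So $\min(\mathcal H,N)\le\lambda^+\le\mathcal H$ for all such $N$. Let $N\to\infty$. ◇

### 3.3 Extension to Negative Orders

It is observed numerically in [2, §4.4.2] that large scales reveal the negative critical order. Identity (4) explains this. Put

$$\lambda^-\triangleq\inf\{q<0:\ \mathbb E|X|^q<\infty\},\qquad \rho^-\triangleq\inf\{r<0:\ W(s)=O(s^r)\text{ as }s\to\infty\}.$$

**Proposition 6** *Assume (W1)–(W3), $\mathbb P[X=0]=0$, and $\Psi(x)=O(|x|^{-M})$ at infinity for some $M>0$. Then*

$$\lambda^-\le\rho^-\le\max(\lambda^-,-M).$$

*In particular, $\lambda^-=\rho^-$ whenever $\rho^->-M$.*

**Proof**

Since $X\ne0$ almost surely, (4) also holds for $q<0$. Suppose that $W(s)=O(s^r)$ at infinity and $r<q<0$. The left side of (4) converges at infinity because $r<q$, and at $0$ because $W$ is bounded and $q<0$. So $\mathbb E|X|^q<\infty$, which proves the first inequality.

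If $\max(\lambda^-,-M)<r<0$, then $\mathbb E|X|^r<\infty$ and $\Psi(x)\le C|x|^r$ for all $x\neq0$. By (3), $W(s)\le Cs^r\,\mathbb E|X|^r$, which proves the second. ◇

## 4 Practical considerations

### 4.1 Choice of the wavelet

The phrase "$N$ vanishing moments" in [2, Thm. 16] must be read together with a decay condition such as the one in [2, §2.3]. Absolute convergence of the integrals in (W2) is not enough.

To see this, take $\eta=N-\frac12$ and $\Psi(x)=|x|^\eta e^{-|x|}$, so that

$$\psi(t)=\pi^{-1}\Gamma(\eta+1)\operatorname{Re}\,(1-it)^{-\eta-1}.$$

The moments of $\psi$ of orders $0,\dots,N-1$ converge absolutely. They vanish because $\Psi(x)=o(|x|^{N-1})$ at $0$. Yet for $X\equiv1$ we have $W=\Psi$, so $\rho^+=\eta<N$, while $\mathcal H=\infty$.

### 4.2 Choice of the scales

Definition (2) is equivalent to

$$\rho^+=\liminf_{s\to0^+}\frac{\log W(s)}{\log s}.$$

Formula (27) of [2] has an upper limit here. It should be a lower limit, in agreement with [2, (17)], since otherwise the theorem fails.

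For an example, let $x_n=2^{2^n}$ and $\mathbb P[X=x_n]=c/x_n$ for $n\ge0$, where $c$ is the normalizing constant. Then $\lambda^+=1$. Take $N=2$ and $\Psi(x)=x^2e^{-x^2}\le\min(x^2,1)$. At $s=x_n^{-3/2}$, identity (3) gives

$$W(s)\le cs^2\sum_{m\le n}x_m+c\sum_{m>n}x_m^{-1}\le4c\,x_n^{-2}=4c\,s^{4/3}.$$

For every $s\in[x_{n+1}^{-1},x_n^{-1}]$, the atom at $x_n$ alone gives

$$W(s)\ge(c/e)\,s^2x_n\ge(c/e)\,s^{3/2}.$$

The upper limit therefore lies in $[4/3,3/2]$, which is below $N$ but above $\lambda^+$.

## Discussion and Conclusions

- For wavelets satisfying (W1)–(W3) with $N>\rho^+$, the three exponents coincide. This gives the main theorem of [2] with its inequality sharpened to an equality.
- The simplification comes from applying the homogeneity identity to $\Psi$ instead of a Taylor remainder. The function $\Psi$ is bounded and nonnegative, so no moment of $X$ or derivative of $\phi$ has to be established beforehand.
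- Several ingredients of [2] thereby drop out: the converse wavelet regularity theorem (Theorem 5(b)), the location of the wavelet maxima (Lemma 9), the parity of the Hölder polynomial (Lemma 8), the separate argument for an even moment (Lemma 14), and the identification of the Hölder polynomial with the Taylor polynomial. Integer orders and orders below $2$ need no separate treatment.
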